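# Towards Understanding When Initial Condensation Memorizes a Training Example

Claude

*Autonomous unpublished manuscript*

## Abstract

When a neural network (NN) is trained from small initialization, its input weights condense onto a few orientations. Earlier work relates the number of these orientations to the multiplicity $p$ of the activation function. In this work, we ask what the selected orientation represents. We consider a two-layer NN of width $m$ and multiplicity $p\ge3$, trained by gradient flow on $n$ Gaussian inputs in dimension $d$. For odd $p$ and a monotone single-index teacher, we prove a sharp transition at $n=\alpha_c\,d\,(2\log m)^{(p-2)/2}$, with an explicit constant $\alpha_c$, when $\log d\ll\log m\ll d$. Above the transition the NN condenses onto the teacher direction. Below it the NN condenses onto a single training input. We also determine the order of the threshold at polynomial width, where the memorization result holds for every $p\ge3$ and every rule for generating binary labels. Thus, on the same data, widening a NN can turn initial condensation from feature learning into memorization.

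## 1 Introduction

Under small initialization, the input weights of a NN concentrate on a few directions early in training (Maennel et al., 2018; Luo et al., 2021). This condensation makes a wide NN behave like a narrow one, and it has been proposed as a reason why over-parameterized NNs generalize.

Zhou et al. (2022) identified the multiplicity $p$, the order to which the activation vanishes at the origin, as the quantity governing the initial stage. For $p=1$, the condensed orientations are those of $\pm\sum_i y_ix_i$. This vector averages over the data and does not depend on the width. For general $p$, the candidate orientations are the critical directions of a polynomial of degree $p$, which they count for one-dimensional input.

A count does not tell us whether condensation is useful. A NN with one effective neuron has learned something if that neuron points at a feature of the target. It has learned almost nothing if the neuron points at one training input. We therefore ask: **does initial condensation select a feature of the target or an individual training example, and how does the answer depend on the width?**

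For $p\ge3$, the neurons race to leave the origin. A wider NN contains more extreme initial neurons, and a neuron that overlaps strongly with one input is amplified by that input alone. Our contributions are the following.

- We prove a sharp threshold $n=\alpha_c\,d\,(2\log m)^{(p-2)/2}$ between memorization and feature learning. It holds both for fan-in initialization and for the equal-variance initialization in the synthetic experiments of Zhou et al. (2022), with different constants.
- We show that, for fan-in initialization, the same scale separates the two outcomes at polynomial width. Below this scale the NN memorizes an example however its binary labels are generated.

## 2 Related works

Chen et al. (2023) give a phase diagram of initial condensation for $p=1$, and Xu et al. (2025) survey the subject. For homogeneous NNs of order greater than two, Kumar and Haupt (2025) prove early directional convergence to critical points of a correlation function, and observe numerically that one neuron survives. The picture of small neurons racing to become active is used by Kunin et al. (2025), and by Yarotsky et al. (2026) for a tensor model. Our Lemma 1 is a version of this known reduction. Our new result is the identification of the winner on random high-dimensional data.

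For population correlation flows, Şimşek et al. (2024) show that extra neurons help to find the teacher directions. Montanari and Wang (2026) study sharp thresholds for feature learning with $n$ proportional to $d$. The threshold found here comes from the extreme neurons of a NN of growing width, and it increases with the width.

The polynomial that drives the initial stage has the form of the energy of a dense associative memory. Krotov and Hopfield (2016) observed that trained models of this type pass from features to prototypes as the degree grows. The same polynomial is the objective of overcomplete tensor decomposition. For degree four and unit weights, Ge and Ma (2017) show that all local maxima in a large superlevel set are near components, and ask whether local search enters that set. Our Lemma 3 treats all degrees and signed weights, at a higher level. Anandkumar et al. (2017) prove convergence of power iteration from a correlated start, and Wu and Zhou (2022) prove lower bounds from a random start. These tensor results involve neither a competing teacher nor selection among neurons. We borrow the leave-one-out method from Chen et al. (2019).

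## 3 Preliminary: Neural networks and condensation

We write $|\cdot|$ for the Euclidean norm and $\hat x=x/|x|$. An input is $x=(\bar x,1)\in\mathbb R^{d+1}$, so input weights contain the bias. The NN and its training are

$$
f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad
\dot\theta=-\nabla_\theta\frac1{2n}\sum_{i=1}^n\bigl(f_\theta(x_i)-y_i\bigr)^2. \tag{1}
$$

We put $\theta_j=(a_j,w_j)$.

**Multiplicity.** The activation is smooth and $\sigma(z)=z^p+O(z^{p+1})$ for a fixed $p\ge3$. An example is $z^2\tanh z$, with $p=3$.

**Small initialization.** We take $\theta_j(0)=\delta(a_j^0,w_j^0)$ with independent entries and $w_j^0\sim N(0,I_{d+1}/d)$. The initialization is *equal-variance* if $a_j^0\sim N(0,1/d)$, and *fan-in* if $a_j^0\sim N(0,1)$.

**Initial stage.** This is the period up to the first time $t_{\delta,\rho}$ at which $|\theta|=\rho$, where $\rho$ is small and independent of $\delta$.

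**Definition 1 (condensation).** Fix the data and all $(a_j^0,w_j^0)$. The NN *condenses onto* a unit vector $u$ if $t_{\delta,\rho}$ is finite for all small $\rho$ and all sufficiently small $\delta$, and some neuron $J$ satisfies

$$
\lim_{\rho\to0}\limsup_{\delta\to0}\Bigl(|\hat w_J-u|+\rho^{-1}\sum_{j\ne J}|\theta_j|\Bigr)\Big|_{t=t_{\delta,\rho}}=0 .
$$

## 4 Initial condensation onto examples and features

### 4.1 Setup

All remaining limits are taken as $d\to\infty$. "With high probability" means with probability tending to one over the data and the initialization.

**Assumption 1.** The pairs $(x_i,y_i)$ are i.i.d., with $\bar x_i\sim N(0,I_d)$ and $|y_i|\le1$. Moreover $d\le n\le d^{O(1)}$, $\log d=O(\log m)$ and $\log m=o(d)$.

**Assumption 2.** The multiplicity $p$ is odd, and $\mathbb E[y\mid x]=g(v\cdot x)$ for a unit vector $v$ with last coordinate zero. The function $g$ is fixed, odd, nondecreasing and nonconstant, with a bounded continuous derivative. The law of $y$ is fixed, and $\operatorname{ess\,sup}|y|=1$.

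Examples are the noiseless target $y=\tanh(v\cdot x)$ and logistic labels $y\in\{\pm1\}$.

We say that the NN **memorizes** if, with high probability, it condenses onto $\pm\hat x_i+o(1)$ for some $i$. It **learns** if, with high probability, it condenses onto $\pm v+o(1)$. Since $\max_i|\hat x_i\cdot v|=o(1)$, a memorized orientation is asymptotically orthogonal to the teacher. Set

$$
\ell=\sqrt{2\log m},\qquad \alpha=\frac{n}{d\,\ell^{\,p-2}},\qquad \varepsilon=\frac{\ell}{\sqrt d}=o(1).
$$

### 4.2 The sharp threshold

Under Assumption 2, let $F(s,r)=\mathbb E[g(\xi)(s\xi+r\zeta)^p]$, where $\xi,\zeta$ are independent standard Gaussians. Consider the planar flow

$$
s'=\partial_sF,\qquad r'=\partial_rF,\qquad (s,r)(0)=(0,1). \tag{2}
$$

Put $G(c)=F(c,\sqrt{1-c^2})$. Then $G(0)=0$, and Gaussian integration by parts gives
$$
G'(c)=p\,\mathbb E\bigl[g'(\xi)(c\xi+\sqrt{1-c^2}\,\zeta)^{p-1}\bigr]>0\qquad(|c|\le1).
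$$
In the coordinates $(s,r)=R(\sin\varphi,\cos\varphi)$, the flow reads $R'=pR^{p-1}G(\sin\varphi)$ and $\varphi'=R^{p-2}G'(\sin\varphi)\cos\varphi$. Hence $r>0$, and $R$ blows up at a finite time $\tau_\infty$. Define

$$
\mu=G'(0),\qquad I(\tau)=\int_0^\tau r^{p-2}\le\int_0^{\pi/2}\frac{\cos^{p-3}\varphi}{G'(\sin\varphi)}\,d\varphi<\infty,
$$

$$
b(\tau)=\begin{cases}\tau/\tau_\infty&\text{(fan-in)},\\[2pt]
\exp\Bigl(-\mu\displaystyle\int_\tau^{\tau_\infty}\sqrt{p/(s^2+r^2-1)}\Bigr)&\text{(equal-variance)}.\end{cases}
$$

In both cases $b$ increases continuously from $0$ to $1$. Finally, let

$$
\alpha_c=p(p-2)\max_{0\le\tau\le\tau_\infty}\bigl(1-b(\tau)^2\bigr)^{(p-2)/2}I(\tau)\in(0,\infty). \tag{3}
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\log d=o(\log m)$, and $\alpha\to\alpha_0\in(0,\infty)$. For either initialization, the NN memorizes if $\alpha_0<\alpha_c$ and learns if $\alpha_0>\alpha_c$.*

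For example, take $\sigma(z)=z^2\tanh z$, $y=\tanh(v\cdot x)$ and $n\sim d^{1+\beta}$ with $0<\beta<1/2$. A NN with $\log m\sim c\,d^{2\beta}$ learns if $c<1/(2\alpha_c^2)$ and memorizes if $c>1/(2\alpha_c^2)$.

### 4.3 Polynomial width and general labels

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) Let $p\ge3$, let $y\in\{\pm1\}$ have any conditional law given $x$, and use fan-in initialization. If $\alpha\to0$, the NN memorizes.*

*(b) If Assumption 2 holds and $\alpha\to\infty$, the NN learns, for either initialization.*

In particular, for logistic labels, odd $p$ and fan-in initialization, the threshold has order $d(\log m)^{(p-2)/2}$ for all widths $d^{c}\le m\le e^{o(d)}$.

**Remark 1 (an intuitive explanation).** Sample $i$ drives its own pre-activation $z=w\cdot x_i$ at speed about $(d/n)z^{p-1}$. Among $m$ neurons, some start with $z\approx\ell$. These blow up after a time of order $\alpha$, while the teacher needs a time of order one. However, a neuron cannot have both the largest overlap with an input and the most favorable output weight. This trade-off produces the maximum in (3).

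## 5 Analysis of the selected orientation

The constants $c,C>0$ do not depend on $d$ and may change from line to line. Each probabilistic estimate below holds with high probability for fixed values of its parameters. By a diagonal choice we work on events on which all of them eventually hold. We then argue deterministically, passing to subsequences when convenient.

### 5.1 The leading-order dynamics

Let $P(w)=\frac1n\sum_i y_i(w\cdot x_i)^p$. To leading order, and after rescaling, the neurons evolve independently by

$$
\dot a=P(w),\qquad \dot w=a\nabla P(w),\qquad (a,w)(0)=(a_j^0,w_j^0). \tag{4}
$$

Let $T_j\in(0,\infty]$ be the blow-up time of (4). Differentiation shows that

$$
|w|^2-pa^2\text{ is constant},\qquad aP(w)\text{ is nondecreasing},\qquad \tfrac{d}{dt}a^2=2aP(w). \tag{5}
$$

In particular, $|a|$ is nondecreasing once $aP(w)>0$.

For $\kappa=\pm1$, let $W=W_{j,\kappa}$ solve $W'=\kappa\nabla P(W)$ with $W(0)=w_j^0$, on its maximal interval $[0,\tau_{j,\kappa})$. With the *intrinsic time* $\tau(t)=\int_0^ta$, we have $w(t)=W_{j,\operatorname{sign}\tau}(|\tau|)$.

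Up to a time change, $\hat W$ follows the gradient ascent flow of $\kappa P$ on the unit sphere, which we call the *spherical flow*. Thus $\kappa P(\hat W)$ is nondecreasing. Since $(|W|^{2-p})'=-p(p-2)\kappa P(\hat W)$,

$$
\tau_{j,\kappa}-\tau\le\frac{|W(\tau)|^2}{\kappa P(W(\tau))}\qquad\text{whenever }\kappa P(W(\tau))>0. \tag{6}
$$

**Lemma 1.** *For fixed data, the following hold almost surely.*

*(a) The finite $T_j$ are distinct. If there are any, we call the neuron $J$ with the smallest one the winner.*

*(b) If $T_j<\infty$, then $a_j$ has a final sign $\kappa_j$, and $\hat w_j$ converges to the limit $u_j$ of the spherical flow of $\kappa_jP$. This is a critical point with negative semidefinite spherical Hessian. If $|w_j^0|<2$, then $\lambda_j=\kappa_jP(u_j)$ satisfies $\lambda_jT_j\ge c/(|a_j^0|+2)$.*

*(c) If $\lambda_J>0$ and the spherical Hessian at $u_J$ is negative definite, then the NN (1) condenses onto $u_J$.*

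The proof is in Appendix A.1.

### 5.2 Estimates on the data

Write $[z]_M$ for $z$ clipped to $[-M,M]$. Define $\phi_M$ by $\phi_M(0)=0$ and $\phi_M'(z)=p[z]_M^{p-1}$, and set $\phi_M''(z)=p(p-1)z^{p-2}\mathbf 1\{|z|<M\}$. Let

$$
P_M(w)=\frac1n\sum_k y_k\phi_M(w\cdot x_k),\qquad H_M(w)=\frac1n\sum_k y_k\phi_M''(w\cdot x_k)\,x_kx_k^{\mathsf T}.
$$

A superscript $(i)$ means that the term $k=i$ is omitted. Under Assumption 2, let $P_\infty=\mathbb EP$.

Call $u$ *flat* if $|u|\le2$ and $\frac1n\sum_k|u\cdot x_k|^{4p}\le C_0$, where $C_0$ is a large constant depending on $p$. The flat vectors form a symmetric convex set. Let $X_{\mathcal S}$ be the matrix with rows $x_k$, $k\in\mathcal S$, and put $\psi(k)=k\log(en/k)$.

**Lemma 2.** *With high probability the following hold.*

*(a) For every set $\mathcal S$ of $k$ samples,*
$$
\|X_{\mathcal S}X_{\mathcal S}^{\mathsf T}-dI\|\le C\bigl(\sqrt{d\psi(k)}+\psi(k)\bigr). \tag{7}
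$$
*In particular, $|x_i|^2=(1+o(1))d$, and $x_i\cdot x_k=O(\sqrt{d\log d})$ for $i\ne k$.*

*(b) Uniformly over $M\ge1$, flat $u$, and $w$ in any ball of fixed radius about the origin,*
$$
\|H_M(w)\|\le C\Bigl(1+\frac dnM^{p-2}\Bigr),\qquad |H_M(w)u|\le C\Bigl(1+\frac dnM^{p-5/2}\Bigr). \tag{8}
$$
*If Assumption 2 holds, $n/d\to\infty$ and $M\to\infty$, then (8) holds for $H_M-\nabla^2P_\infty$ with the summand $1$ replaced by $o(1)$. All these bounds also hold for $H_M^{(i)}$, uniformly in $i$, and then $u=\hat x_i$ is allowed as well.*

*(c) The vector $v$ is flat, and $\max_i|x_i\cdot v|=O(\sqrt{\log d})$. Each $w_j^0$ is within $O(\varepsilon)$ of a flat vector and has norm $1+O(\varepsilon)$. Its last coordinate, and its inner products with $v$ and with every $\hat x_i$, are $O(\varepsilon)$.*

The proof is in Appendix A.2. Suppose $M\to\infty$ and $w$ is within $o(1)$ of a bounded multiple of a flat vector. From $\nabla P_M(w)=\int_0^1H_M(tw)w\,dt$ we obtain

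$$
\nabla P_M(w)=O(1)+o\Bigl(\frac dnM^{p-2}\Bigr),\qquad \nabla P_M(w)-\nabla P_\infty(w)=o\Bigl(1+\frac dnM^{p-2}\Bigr), \tag{9}
$$

the second under the additional hypotheses in (b). The same holds for $P_M^{(i)}$.

### 5.3 High local maxima are training inputs

**Lemma 3.** *Let $u$ be a critical point of $\kappa P$ on the sphere with negative semidefinite spherical Hessian, and suppose $\lambda=\kappa P(u)\to\infty$. Then, for some $i$,*
$$
u=\pm\hat x_i+o(1),\qquad \lambda=(1+o(1))\,|y_i|\,d^{p/2}/n.
$$
*If $|y_i|$ is bounded away from zero, the spherical Hessian is negative definite.*

*Proof.* Put $z_k=u\cdot x_k$, $c_k=\kappa y_kz_k^{p-2}d/(n\lambda)$ and

$$
\Gamma=\frac{\kappa\nabla^2P(u)}{p(p-1)\lambda}=\frac1d\sum_kc_kx_kx_k^{\mathsf T}.
$$

The hypotheses say that $\Gamma u=u$ and that $\Gamma\preceq\frac1{p-1}I\preceq\frac12I$ on $u^\perp$.

Choose $M$ with $(d/n)M^{p-2}=\sqrt\lambda$, so that $M\to\infty$. Let $\mathcal S=\{k:|z_k|\ge M\}$. By (8), the terms outside $\mathcal S$ contribute $o(1)$ to $\Gamma$. Hence $\mathcal S$ is nonempty and $M\le2\sqrt d$.

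For $k_1=\lceil d/M\rceil$ we have $\psi(k_1)\le(2d/M)\log(eM^{p-1})=o(d)$. If $|\mathcal S|\ge k_1$, then (7) would give $dM\le k_1M^2\le Cd$, which is false. So $|\mathcal S|<k_1$, and $Y=X_{\mathcal S}/\sqrt d$ satisfies $YY^{\mathsf T}=I+o(1)$.

Let $D=\operatorname{diag}(c_k)_{k\in\mathcal S}$ and $h=Yu$. Then $\Gamma=Y^{\mathsf T}DY+o(1)$, so $u=Y^{\mathsf T}Dh+o(1)$. It follows that $|Dh|=1+o(1)$ and $h=Dh+o(1)$.

At most one entry of $D$ exceeds $3/4$. Otherwise $\Gamma\succeq(\frac34-o(1))I$ on the image of a coordinate plane under $Y^{\mathsf T}(YY^{\mathsf T})^{-1}$, whereas $\Gamma$ has only one eigenvalue above $1/2$. Since $(I-D)h=o(1)$, the coordinates of $h$ with $c_k\le3/4$ have total norm $o(1)$. Therefore one index $i$ has $|h_i|=1+o(1)$ and $c_i=1+o(1)$. This proves both formulas.

If $|y_i|\ge c$, then $|c_k|\le C|h_k/h_i|^{p-2}=o(1)$ for the other $k\in\mathcal S$. Hence $\Gamma=uu^{\mathsf T}+o(1)$, which gives negative definiteness. ∎

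### 5.4 The evolution of pre-activations

In this subsection we assume the hypotheses of Theorem 1 or of Theorem 2(a). In the latter case we use the conventions $P_\infty=0$, $v=0$, $s\equiv0$, $r\equiv1$ and $\tau_\infty=\infty$. A time is *admissible* if it is $O(\alpha)$ and stays below $\tau_\infty$ by a fixed margin.

Fix $K$ and put $M=K\ell$. Given $(j,\kappa)$, let $\bar W$ solve $\bar W'=\kappa\nabla P_M(\bar W)$ with $\bar W(0)=w_j^0$, and put
$$
W_\infty(\tau)=r(\tau)w_j^0+\kappa s(\tau)v .
$$

**Lemma 4.** *With high probability, uniformly in $i,j,\kappa$ and up to any admissible time,*

$$
\bar W=W_\infty+o(1),\qquad \kappa\nabla P_M(\bar W)=W_\infty'+o(1/\alpha), \tag{10}
$$

$$
\kappa\,x_i\cdot\nabla P_M^{(i)}(\bar W)=\frac{r'}r\,x_i\cdot\bar W+o(\ell/\alpha). \tag{11}
$$

*Proof.* Let $W^{(i)}$ be the flow of $\kappa\nabla P_M^{(i)}$ from $w_j^0$. It is independent of sample $i$.

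By (8), both vector fields are $O(1/\alpha)$-Lipschitz on bounded sets. By (2), (9) and Lemma 2(c), $W_\infty$ solves both equations up to an error $o(1/\alpha)$. Grönwall's inequality over a time $O(\alpha)$ proves (10), and its analogue for $W^{(i)}$ and $P_M^{(i)}$. The two fields differ by at most $pM^{p-1}|x_i|/n=O(\varepsilon/\alpha)$. Hence also $|\bar W-W^{(i)}|=O(\varepsilon)$.

Put $\Phi(w)=\kappa\nabla P_M^{(i)}(w)-(r'/r)w$. We must show that $x_i\cdot\Phi(\bar W)=o(\ell/\alpha)$.

The function $P_\infty(w)$ depends only on $v\cdot w$, the last coordinate of $w$, and the norm of the remaining component. Therefore $\kappa\nabla^2P_\infty(W_\infty)$ acts as the scalar $r'/r+o(1)$ on vectors orthogonal to $v$, $w_j^0$ and the last coordinate axis. The vector $\hat x_i$ is within $o(1)$ of this subspace. By Lemma 2(b),
$$
\bigl(\kappa H_M^{(i)}-(r'/r)I\bigr)\hat x_i=o(1/\alpha)
$$
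on the segment from $W^{(i)}$ to $\bar W$. Consequently
$$
x_i\cdot\bigl(\Phi(\bar W)-\Phi(W^{(i)})\bigr)=\sqrt d\;o(1/\alpha)\,O(\varepsilon)=o(\ell/\alpha).
$$

Next, write $\Phi(W^{(i)})=\kappa(s'-sr'/r)v+E(\tau)$. Then $|E|=o(1/\alpha)$, and $E$ is independent of $x_i$. The first term contributes $o(\ell/\alpha)$, because either $v=0$ or $|x_i\cdot v|=O(\sqrt{\log d})=o(\ell)$.

For $E$, take a time grid of mesh $\alpha/d$. There are $m^{O(1)}$ choices of $i,j,\kappa$ and grid point. The Gaussian tail bound gives $|x_i\cdot E|\le C\ell|E|$ for all of them. Since $E$ is $O(\alpha^{-2})$-Lipschitz in $\tau$, the bound $o(\ell/\alpha)$ extends between grid points. ∎

By (11), the scaled pre-activations $Z_i=x_i\cdot\bar W/\ell$ obey decoupled equations,

$$
Z_i'=\frac{r'}rZ_i+\frac{\kappa p\,y_i}{\alpha}[Z_i]_K^{p-1}+o(1/\alpha),\qquad Z_i(0)=O(1).
$$

Put $\chi_i=\kappa y_iZ_i(0)^{p-2}$. Without the clipping and the error, the solution is

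$$
r(\tau)Z_i(0)\Bigl(1-\frac{p(p-2)\chi_iI(\tau)}{\alpha}\Bigr)^{-1/(p-2)}. \tag{12}
$$

By Grönwall's inequality, $Z_i$ is within $o(1)$ of (12) until $|Z_i|$ reaches $K$.

Let $\tau_*(\chi)$ be the solution of $p(p-2)\chi I(\tau)=\alpha$, or $\tau_\infty$ if there is none. Call $W$ *regular* on an interval if $\max_i|x_i\cdot W|=O(\ell)$ there. Taking $K$ large shows that $W$ is regular up to every admissible time at most $(1-c)\tau_*(\max_i\chi_i)$. On such an interval $W=\bar W$, so (10) applies to $W$.

The next lemma follows one pre-activation from size $\ell$ to size $\sqrt d$.

**Lemma 5.** *Suppose that, for some $(j,\kappa)$ and $i$, we have $\chi_i>0$, the time $\tau_*=\tau_*(\chi_i)$ is admissible, and $\chi_k\le(1-c)\chi_i$ for all $k\ne i$. Then*
$$
\tau_{j,\kappa}=\tau_*+o(\alpha),\qquad \lim_{\tau\uparrow\tau_{j,\kappa}}\kappa P(\hat W)\ge c'd^{p/2}/n .
$$

*Proof.* The lower bound on $\tau_{j,\kappa}$ follows from regularity. Admissibility gives $\chi_i\ge c$, and hence $|y_i|\ge c$.

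By (12), there are constants $c_1,K_1$, independent of $K$, such that $|Z_k|\le K_1$ for all $k\neq i$ up to the admissible time $\tau_*+c_1\alpha$. Fix a small $\eta>0$, and then a large $K\ge4K_1/\eta$. The constants $C$ below do not depend on $\eta$ or $K$.

Again by (12), $|Z_i|$ first reaches $K$ at a time $\tau_0\le\tau_*$, and $\kappa y_iZ_i^{p-2}>0$ at that time. Until then $W=\bar W$. Afterwards put $z=|x_i\cdot W|/\ell$ and write
$$
W-\bar W=\varepsilon(q\hat x_i+e),\qquad q(\tau_0)=0,\quad e(\tau_0)=0,
$$
where
$$
\alpha q'=\kappa p\,y_i\frac{|x_i|}{\sqrt d}\Bigl((x_i\cdot W/\ell)^{p-1}-[Z_i]_K^{p-1}\Bigr),\qquad
\varepsilon e'=\kappa\bigl(\nabla P^{(i)}(W)-\nabla P^{(i)}(\bar W)\bigr).
$$

Consider the maximal interval starting at $\tau_0$, and ending no later than $\tau_*+c_1\alpha$, on which
$$
K/2<z<1/\varepsilon,\qquad |q|<3pz,\qquad |e|<\eta z .
$$
There $|W|\le C$ and $|Z_i|\le Cz$. For $k\ne i$ and $w$ between $\bar W$ and $W$, Lemma 2(a) gives
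$$
|x_k\cdot w|/\ell\le K_1+o(1)z+(1+o(1))\eta z<2\eta z.
$$
So $\nabla^2P^{(i)}=H^{(i)}_{2\eta z\ell}$ on this segment. Apply the second bound of (8) to $q\hat x_i$, and the first to $e$. For $K$ and then $d$ large,
$$
\alpha|e'|\le C\bigl(\alpha+z^{p-5/2}\ell^{-1/2}\bigr)z+C\bigl(\alpha+(\eta z)^{p-2}\bigr)\eta z\le C\eta^2z^{p-1}.
$$
Together with (11), this gives
$$
\alpha z'=(p+o(1))|y_i|z^{p-1}+O(z)+O(\alpha|e'|)\ge|y_i|z^{p-1}.
$$

Thus $z$ increases, $|q'|\le3pz'$ and $|e'|\le\eta z'$. Integration yields $|q|\le3p(z-K)$ and $|e|\le\eta(z-K)$, so these constraints never become tight. Hence $z$ reaches $1/\varepsilon$ within time $C\alpha K^{2-p}<c_1\alpha$.

At that moment $|x_i\cdot W|=\sqrt d$, and sample $i$ contributes $|y_i|d^{p/2}/n$ to $\kappa P(W)$. Euler's identity and (8) give
$$
|P^{(i)}(W)|\le C\bigl(1+\eta^{p-2}d^{p/2}/n\bigr).
$$
Since $d^{p/2}/n=\varepsilon^{2-p}/\alpha\to\infty$ and $\eta$ is small, $\kappa P(W)\ge c\,d^{p/2}/n$. Monotonicity of $\kappa P(\hat W)$ proves the second claim. By (6), blow-up follows within a further time $O(n/d^{p/2})=o(\alpha)$. As $K$ can be arbitrarily large, the first claim follows. ∎

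### 5.5 Convergence to the teacher

**Lemma 6.** *Suppose Assumptions 1 and 2 hold and $\liminf\alpha>0$. Put $M_0=(n/d)^{1/(p-2)}$, and suppose $\log d=o(M_0^2)$. With high probability, for every neuron with $\max_i|x_i\cdot w_j^0|=o(M_0)$ and both signs $\kappa$, the spherical flow converges to a point $\kappa v+o(1)$. At this point $\kappa P$ is positive and has negative definite spherical Hessian.*

*Proof.* Since $P$ is odd, we may take $\kappa=1$. Let $M=\eta M_0$ for a small fixed $\eta$, and set
$$
V(u)=\nabla P_M(u)-\bigl(u\cdot\nabla P_M(u)\bigr)u .
$$
Define $V^{(i)}$ and $V_\infty$ in the same way from $P_M^{(i)}$ and $P_\infty$. By Lemma 2(b), the Lipschitz constants of $V-V_\infty$ and $V^{(i)}-V_\infty$ on $|u|\le2$ are at most $C\eta^{p-2}+o(1)$.

Put $\mu_k=\mathbb E[g(\xi)\xi^k]$. Then $\mu_p>0$ and $\mu_{p-1}=0$, so
$$
\nabla P_\infty(v)=p\mu_pv,\qquad \nabla^2P_\infty(v)=p(p-1)\bigl(\mu_pvv^{\mathsf T}+\mu_{p-2}(I-vv^{\mathsf T})\bigr).
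$$
Hence $DV_\infty(v)$ is symmetric. Its eigenvalue on $v$ is $-2p\mu_p$, and its eigenvalue on $v^\perp$ is
$$
p(p-1)\mu_{p-2}-p\mu_p=-p\,\mathbb E[g'(\xi)\xi^{p-1}]<0.
$$
For small $\eta$, all these fields are therefore contracting in a fixed ball about $v$: they satisfy $(V(u)-V(\tilde u))\cdot(u-\tilde u)\le-c|u-\tilde u|^2$ there.

Let $u$ and $u^{(i)}$ be the flows of $V$ and $V^{(i)}$ from $\hat w_j^0$. Let $u_\infty=w_j^0\cos\varphi+v\sin\varphi$, where $\varphi'=G'(\sin\varphi)\cos\varphi$ and $\varphi(0)=0$. This path converges exponentially to $v$, and by (9) it solves both equations up to $o(1)$. Use Grönwall's inequality until it is well inside the ball, and contraction afterwards. Uniformly for all times, we get
$$
|u-u_\infty|+|u^{(i)}-u_\infty|=o(1),\qquad |u-u^{(i)}|\le C\sqrt d\,M^{p-1}/n,
$$
with $C$ independent of $\eta$.

We now split $x_i\cdot u$ into three terms.

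- We have $|x_i\cdot(u-u^{(i)})|\le C\eta^{p-2}M\le M/2$.
- We have $x_i\cdot u_\infty=o(M)$ by the hypotheses.
- The vector $u^{(i)}-u_\infty$ is independent of $x_i$. The union bound of Lemma 4, on a grid of mesh $1/d$ in $[0,d]$, gives $x_i\cdot(u^{(i)}-u_\infty)=o(\ell)=o(M)$. After time $d$, both paths move by only $O(e^{-cd})$.

Thus $\max_i|x_i\cdot u|\le3M/4$ at all times. The clipping is never active, so $u$ is the true spherical flow. Contraction gives convergence and negative definiteness, and (9) shows that the limiting value is $\mu_p+o(1)$. ∎

### 5.6 The race between neurons

It remains to convert intrinsic time into the time of (4). Define the standard Gaussian variables
$$
\gamma_j=a_j^0\quad\text{(fan-in)},\qquad \gamma_j=\sqrt{d/2}\,(a_j^0+v\cdot w_j^0)\quad\text{(equal-variance)}.
$$

**Lemma 7.** *Under the hypotheses of Theorem 1, with high probability there is an increasing function $\Psi$, common to all neurons, with the following properties. Consider neurons with $|\gamma_j|/\ell\to A$, and put $\kappa=\operatorname{sign}\gamma_j$.*

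*(a) If $A=0$, then $\Psi(T_j)\to\infty$.*

*(b) Let $A>0$ and $0<\tau^\circ\le\tau_\infty$. Suppose $W_{j,\kappa}$ is regular on $[0,\tau_1]$ for every fixed $\tau_1<\tau^\circ$. Then $a_j$ has final sign $\kappa$, and $\liminf\Psi(T_j)\ge b(\tau^\circ)/A$. If also $\tau_{j,\kappa}\to\tau^\circ$, then $\Psi(T_j)\to b(\tau^\circ)/A$.*

The proof is in Appendix A.3.

*Proof of Theorem 1.* Given the data, the Gaussian triple $(\gamma_j,\,x_i\cdot w_j^0,\,x_k\cdot w_j^0)$ has covariance $I+o(1)$ for $i\ne k$. There are $m^{1+o(1)}$ such triples, so all of them satisfy

$$
\gamma_j^2+(x_i\cdot w_j^0)^2+(x_k\cdot w_j^0)^2\le(1+o(1))\ell^2. \tag{13}
$$

Conversely, fix $i$ maximizing $|y_i|$, so that $|y_i|\to1$. If $A^2+S^2<1$, the pair $(\gamma_j,\operatorname{sign}(y_i)\,x_i\cdot w_j^0)$ lies in the unit square at $(A\ell,S\ell)$ with probability $m^{-A^2-S^2+o(1)}$. Hence some neuron does so.

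By a diagonal argument, for every $S\in[0,1)$ there are neurons with $\gamma_j/\ell\to\sqrt{1-S^2}$ and $\operatorname{sign}(y_i)\,x_i\cdot w_j^0/\ell\to S$. They have $\chi_i\to S^{p-2}$. By (13), their other pre-activations are $o(\ell)$.

Define $\tau_*$ with $\alpha_0$ in place of $\alpha$, and set
$$
\mathcal T(S)=\frac{b(\tau_*(S^{p-2}))}{\sqrt{1-S^2}},\qquad \mathcal T_*=\inf_{0\le S<1}\mathcal T(S)\le\mathcal T(0)=1 .
$$

For $S=0$, the neurons just found are regular up to every $\tau_1<\tau_\infty$. By (6) and (10), their remaining intrinsic time is at most $(s^2+r^2)/F(s,r)+o(1)$, evaluated at $\tau_1$. This ratio tends to zero as $\tau_1\uparrow\tau_\infty$. Lemma 7 gives $\Psi(T_j)\to1$.

If $\tau_*(S^{p-2})<\tau_\infty$, Lemmas 5 and 7 give $\Psi(T_j)\to\mathcal T(S)$. All remaining $S$ have $\mathcal T(S)>1$. Therefore a winner $J$ exists, and $\limsup\Psi(T_J)\le\mathcal T_*$.

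We now examine the winner. Along a subsequence, $|\gamma_J|/\ell\to A$, and the two largest values of $|x_i\cdot w_J^0|/\ell$ tend to $S\ge S'$. With $\kappa=\operatorname{sign}\gamma_J$, we may also assume $\max_i\chi_i\to\chi\le S^{p-2}$. By (13), $A^2\le1-S^2-S'^2$. Lemma 7 gives $A>0$ and
$$
\mathcal T_*\ge\frac{b(\tau_*(\chi))}{A}\ge\mathcal T(S)\ge\mathcal T_* .
$$
Equality holds throughout. Hence $S'=0$, $\tau_*(\chi)=\tau_*(S^{p-2})$, and $S$ minimizes $\mathcal T$.

**Case 1: $\alpha_0<\alpha_c$.** Let $\tau$ attain the maximum in (3), and define $S_1>0$ by $p(p-2)S_1^{p-2}I(\tau)=\alpha_0$. Then $S_1^2<1-b(\tau)^2$, so $\mathcal T_*\le\mathcal T(S_1)<1$. It follows that $\tau_*(\chi)<\tau_\infty$.

Since $S'=0$, Lemma 5 applies to the winner and gives $\lambda_J\ge c\,d^{p/2}/n\to\infty$. By Lemma 3, $u_J=\pm\hat x_i+o(1)$ for some $i$ with $|y_i|\ge c$, and the spherical Hessian is negative definite. By Lemma 1(c), the NN memorizes.

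**Case 2: $\alpha_0>\alpha_c$.** Suppose $S>0$, and put $\tau=\tau_*(S^{p-2})$. From $\mathcal T(S)\le1$ we get $\tau<\tau_\infty$ and $S^2\le1-b(\tau)^2$. Then $\alpha_0=p(p-2)S^{p-2}I(\tau)\le\alpha_c$, a contradiction. So $S=0$. Since $M_0\asymp\ell$, Lemmas 6 and 1(c) show that the NN learns. ∎

*Proof of Theorem 2.*

**Case (a).** Put $h_1^2=2\log n+\log m$ and $h_2^2=2\log n+\frac12\log m$. For one neuron, let $\mathcal E_i$ be the event that
$$
|x_i\cdot w^0|\in[h_1,h_1+1],\qquad \max_{k\ne i}|x_k\cdot w^0|\le h_2,\qquad \kappa a^0\ge\ell/2,
$$
where $\kappa$ is the sign that makes $\chi_i$ positive.

Given the data, the first condition has probability $n^{-1}m^{-1/2+o(1)}$. Given also $x_i\cdot w^0$ in this range, the other pre-activations have mean $o(1)$ and variance at most $1+o(1)$. The second condition therefore fails with conditional probability at most $m^{-1/4+o(1)}$. The third has conditional probability $m^{-1/4+o(1)}$. The events $\mathcal E_i$ are disjoint, so their union has probability $m^{-3/4+o(1)}$. With high probability, some neuron $j$ belongs to it.

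For this neuron $\chi_i\ge c$, and $h_2/h_1\le1-c$ because $\log n=O(\log m)$. Lemma 5 gives $\tau_{j,\kappa}=O(\alpha)$. By (5), $\kappa a\ge\ell/3$ at all times, so $T_J\le T_j=O(\alpha/\ell)$.

Since $|a_J^0|=O(\ell)$, Lemma 1(b) gives $\lambda_J\ge c/\alpha\to\infty$. All labels have modulus one, so Lemmas 3 and 1(c) show that the NN memorizes.

**Case (b).** Here $\ell=o(M_0)$, so Lemma 6 applies to every neuron. Given the data, each neuron has $a_j^0P(w_j^0)>0$ with probability $1/2$. Such a neuron has $T_j<\infty$ by (5) and (6). Hence a winner exists with high probability, and Lemma 1(c) shows that the NN learns. ∎

## 6 Discussion

We have shown that the multiplicity affects what a NN condenses onto. In both of our regimes the NN leaves the origin with one effective neuron, so the effective size does not distinguish them. In one regime this neuron is the teacher feature. In the other it is a copy of a training input, whose direction can be read from the weights. The number of samples needed to avoid the second outcome grows with the width, through the factor $(\log m)^{(p-2)/2}$.

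The results have limits. They concern gradient flow in the initial stage, with $\delta\to0$ taken before $d\to\infty$, and they do not determine the final test error. The threshold exceeds $d$ by a power of $d$ only at stretched-exponential widths. We have not determined the sharp constant at polynomial width, the learning threshold for even $p$, or the outcome under equal-variance initialization when $\alpha\to0$.

## A Appendix

### A.1 Proof of Lemma 1

**(a)** Multiplying the initial point of (4) by $k>0$ multiplies its blow-up time by $k^{1-p}$. Given the initial directions, the initial norms are independent and have densities. So finite ties have probability zero.

**(b)** By (5), both $|a|$ and $|w|$ tend to infinity as $t\uparrow T_j$. Hence $a$ has a final sign $\kappa_j$, and $\tau(t)\to\kappa_j\tau_{j,\kappa_j}$. In the time of the spherical flow, $\log|W|$ has bounded derivative, so this time tends to infinity.

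We use two standard facts. An analytic gradient flow on a compact manifold converges (Łojasiewicz's theorem). For almost every starting point, the limit of an ascent flow has no positive Hessian eigenvalue (Lee et al., 2019, applied to the time-one map). These give the claims about $u_j$.

Consider the interval from the last time at which $|w|=2$ to the next time at which $|w|=3$. By (5), on this interval $a$ has sign $\kappa_j$ and $|a|\le|a_j^0|+2$. Moreover
$$
\tfrac{d}{dt}|w|=p|a|\,\kappa_jP(\hat w)\,|w|^{p-1},\qquad \kappa_jP(\hat w)\le\lambda_j .
$$
Integration gives $1\le p3^{p-1}(|a_j^0|+2)\lambda_jT_j$.

**(c)** In this part, constants may depend on the data, the width and the $(a_j^0,w_j^0)$. Put $N(a,w)=aP(w)$. Taylor expansion of (1) gives
$$
\dot\theta_j=\nabla N(\theta_j)+O(|\theta_j|^p|\theta|).
$$
Therefore $\delta^{-1}\theta(\delta^{1-p}t)$ converges to the solution of (4), uniformly on compact subintervals of $[0,T_J)$.

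By (5), the direction of the winner in (4) tends to $\omega=(\kappa_J,\sqrt p\,u_J)/\sqrt{p+1}$. The hypotheses make $\omega$ a strict local maximum of $N$ on the unit sphere, with $N(\omega)>0$.

So, for any large $K$ and all small $\delta$, the flow (1) reaches a state with $|\theta_J|=K\delta$ and $|\theta_j|\le C_1\delta$ for $j\ne J$. Here $C_1$ is independent of $K$, and $\hat\theta_J$ is as close to $\omega$ as we wish when $K$ is large. Afterwards, as long as $\hat\theta_J$ is near $\omega$, $|\theta|\le\rho$, and the other neurons have norm at most $2C_1\delta$,
$$
\tfrac{d}{dt}|\theta_J|\ge c|\theta_J|^p,\qquad \tfrac{d}{dt}N(\hat\theta_J)\ge-C|\theta_J|^p .
$$
Thus $N(\hat\theta_J)$ loses at most $C\rho$. By strict maximality, $\hat\theta_J$ stays in any prescribed neighborhood of $\omega$ if $K$ is large and $\rho$ is small. The elapsed time is $O((K\delta)^{1-p})$, during which the other neurons move by $O(K^{1-p}\delta)$. The conditions therefore persist until $|\theta|=\rho$. ∎

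### A.2 Proof of Lemma 2

**(a)** The singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{\psi(k)}$, and sum over the at most $e^{\psi(k)}$ sets of each size $k$. The constant coordinate adds a matrix of norm $k\le\psi(k)$. If $k>d$, the zero eigenvalues also obey (7), because $\psi(k)\ge d$.

**(c)** The claims about $v$, norms and inner products follow from the law of large numbers and Gaussian tail bounds. Given the data, Markov's inequality shows that $w_j^0$ is flat with probability at least $1/2$. By Gaussian isoperimetry, its distance from the flat vectors exceeds $2\varepsilon$ with probability at most $e^{-2\ell^2}=m^{-4}$.

We also record that $\frac1n\sum_{k\ne i}|x_k\cdot\hat x_i|^{4p}\le C$ for all $i$. Given $x_i$, this is an average of i.i.d. variables with bounded moments of every order. The fourth-moment inequality bounds the failure probability by $O(n^{-2})$ for each $i$.

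**(b)** Let $k_0$ be the largest $k\le n$ with $\psi(k)\le d$. For a vector $w$ of bounded norm, let $z_1^*\ge z_2^*\ge\cdots$ be the numbers $|w\cdot x_k|$ in decreasing order. By (7), $\sum_{l\le k}(z_l^*)^2\le C(d+\psi(k))$. Hence

$$
\sum_{k\le k_0}(z_k^*)^2\le Cd,\qquad z_k^*\le C\sqrt{\log(en/k)}\quad(k>k_0). \tag{14}
$$

Every fixed power of $\log(en/k)$ has bounded average over $k\le n$.

Put $z_k=w\cdot x_k$, $\zeta_k=u\cdot x_k$ and $\nu_k=h\cdot x_k$, where $h$ is a unit vector. For $B\ge0$, let $c_k=\min(|z_k|,M)^{p-2}\mathbf 1\{|z_k|\ge B\}$. We claim that

$$
\frac1n\sum_kc_k\nu_k^2\le C\Bigl(\frac dnM^{p-2}+\frac1{1+B}\Bigr),\qquad
\frac1n\sum_kc_k|\zeta_k\nu_k|\le C\Bigl(\frac dnM^{p-5/2}+\frac1{1+B}+\frac1M\Bigr). \tag{15}
$$

A sum of products of nonnegative sequences can only increase when each sequence is put in decreasing order. For the first sum, we rearrange and use $c_k^*\le M^{p-2}$ for $k\le k_0$. For $k>k_0$, we use (14) and $\mathbf 1\{|z|\ge B\}\le(1+|z|)/(1+B)$.

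In the second sum, a term with $|\zeta_k|>\sqrt M$ is at most $|\zeta_k|^{2p-1}|\nu_k|/M$. By flatness and the Cauchy–Schwarz inequality, these terms contribute $O(1/M)$. We rearrange the remaining terms. The first $k_0$ of them are at most $M^{p-5/2}z_k^*\nu_k^*$, and so contribute $O(M^{p-5/2}d/n)$. The others are bounded as before. This proves (15). By the moment bound recorded above, the argument also applies to $u=\hat x_i$ when sample $i$ is omitted.

Taking $B=0$ in (15) gives (8).

For the comparison with $\nabla^2P_\infty$, fix $B\ge1$. Let $\Theta_B(z)$ be $p(p-1)z^{p-2}$ times a Lipschitz cutoff that equals one on $[-B,B]$ and zero outside $[-2B,2B]$. For $M>2B$, (15) bounds the cost of replacing $\phi_M''$ by $\Theta_B$. The corresponding change in $\nabla^2P_\infty$ is $O(1/B)$. Since $B$ is arbitrary, it suffices to show that
$$
\frac1n\sum_ky_k\Theta_B(z_k)\nu_k^2
$$
differs from its mean by $o(1)$, uniformly in $w$ and $h$. Omitting one sample changes this average by $O_B(d/n)=o(1)$.

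By (14), replacing $\nu_k^2$ by $\min(\nu_k^2,B')$ changes the average and its mean by $O_B(d/n+1/B')$. The new summands are bounded. Their average is Lipschitz in $(w,h)$, with a constant independent of $d$, because $\|\frac1n\sum_kx_kx_k^{\mathsf T}\|\le C$. A net of any fixed mesh has $e^{O(d)}$ points. At each point, Hoeffding's inequality bounds the probability of a fixed deviation by $2e^{-cn}$. As $n/d\to\infty$ and $B'$ is arbitrary, the claim follows. ∎

### A.3 Proof of Lemma 7

All $\chi_i$ are bounded, so all the flows $W_{j,\kappa}$ are regular on a common fixed interval $[0,\tau_0]$. Let $t(\tau_1)$ be the first time at which $|\tau(t)|=\tau_1$.

For (b), it suffices to show, for each $\tau_1\in(0,\tau^\circ)$, that $\tau=\kappa\tau_1$ at this time and that $\Psi(t(\tau_1))\to b(\tau_1)/A$. Indeed, (10) then gives $\kappa P(w)=F(s,r)+o(1)>0$. By (5), $|a|$ is nondecreasing afterwards, so the remaining time is at most $(\tau_{j,\kappa}-\tau_1)/|a(t(\tau_1))|$. For the functions $\Psi$ defined below, (b) follows on letting $\tau_1\uparrow\tau^\circ$.

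**Case 1: fan-in initialization.** While $w$ is bounded, (5) gives $|a|=(A+o(1))\ell$. If $A>0$, then $a$ keeps the sign $\kappa$. Both claims follow with $\Psi(t)=\ell t/\tau_\infty$.

**Case 2: equal-variance initialization.** We first show that, uniformly in $j$,

$$
P(w_j^0)=\mu\,v\cdot w_j^0+o(\varepsilon),\qquad \beta_j:=|\nabla P(w_j^0)|=\bar\mu+O(\varepsilon), \tag{16}
$$

where $\bar\mu$ does not depend on $j$ and $\bar\mu\to\mu$.

Let $\mathcal C$ be the closed $2\varepsilon$-neighborhood of the flat vectors. It is symmetric and convex, and it contains every $w_j^0$. Take $M=K\ell$ with $K$ so large that $P=P_M$ near every $w_j^0$. On $\mathcal C$, the function $|\nabla P_M|$ is $O(1)$-Lipschitz by (8). The function $P_M-P_\infty$ is odd, and it is $o(1)$-Lipschitz there by (9).

Compose both functions with the nearest-point projection onto $\mathcal C$, which is odd and 1-Lipschitz. Given the data, Gaussian concentration and a union bound over $j$ show that their values at $w_j^0$ are within $O(\varepsilon)$ and $o(\varepsilon)$ of their respective means. The second mean is zero. The first, $\bar\mu$, tends to $\mu$ by (10) at $\tau=0$. Finally, $P_\infty$ vanishes on $v^\perp$, so Lemma 2(c) gives $P_\infty(w_j^0)=\mu\,v\cdot w_j^0+O(\varepsilon^2)$. This proves (16).

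As a function of intrinsic time, $P(w)$ has derivative $|\nabla P|^2$, and by (8) its second derivative is bounded on $[-\tau_0,\tau_0]$. Hence
$$
\ddot\tau=P(w_j^0)+\beta_j^2\tau+O(\tau^2),\qquad \tau(0)=0,\quad\dot\tau(0)=a_j^0 .
$$
Variation of constants gives
$$
\tau(t)=\frac{a_j^0}{\beta_j}\sinh\beta_jt+\frac{P(w_j^0)}{\beta_j^2}(\cosh\beta_jt-1)+\int_0^t\frac{\sinh\beta_j(t-t')}{\beta_j}\,O(\tau(t')^2)\,dt' .
$$

Put $\Lambda=\varepsilon e^{\bar\mu t}$. While $\Lambda$ is below a small constant, $t=O(\log(1/\varepsilon))$, so $e^{\beta_jt}=(1+o(1))e^{\bar\mu t}$ by (16). A continuity argument gives $|\tau|\le C\Lambda$, so the integral is $O(\Lambda^2)$. Therefore

$$
\tau=\frac{\kappa A}{\sqrt2\,\mu}\,\Lambda+O(\Lambda^2)+o(1). \tag{17}
$$

Fix a small $\tau_2>0$. After time $t(\tau_2)$, and while the flow is regular, (5) and (10) give $a^2=(s^2+r^2-1)/p+o(1)$. This is bounded away from zero, so $a$ keeps its sign and

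$$
\frac{\Lambda(t(\tau_1))}{\Lambda(t(\tau_2))}\to\frac{b(\tau_1)}{b(\tau_2)} . \tag{18}
$$

By (2), $s^2+r^2-1=p\mu^2\tau^2+O(\tau^3)$. Hence $b(\tau)/\tau$ tends to a constant $b_0\in(0,\infty)$ as $\tau\downarrow0$. Define
$$
\Psi(t)=\frac{b_0\,\varepsilon\, e^{\bar\mu t}}{\sqrt2\,\mu}.
$$

If $A>0$, then (17) shows that at time $t(\tau_2)$ we have $\tau=\kappa\tau_2$ and $\Lambda=\sqrt2\mu\tau_2(1+O(\tau_2))/A+o(1)$. Using (18) and letting $\tau_2\downarrow0$ gives $\Psi(t(\tau_1))\to b(\tau_1)/A$, as required.

If $A=0$, then either $t(\tau_2)=\infty$, in which case $T_j=\infty$, or (17) gives $\Lambda(t(\tau_2))\ge c\sqrt{\tau_2}-o(1)$. By (18) with $\tau_1=\tau_0$, we get $\liminf\Psi(T_j)\ge c/\sqrt{\tau_2}$. Since $\tau_2$ is arbitrary, $\Psi(T_j)\to\infty$. ∎
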